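# Sharp approximation ratios of block solutions for symmetric and ah-symmetric generalized inverses: rank two and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block solutions are sparse, minimum-rank generalized inverses of a rank-$r$ matrix $A$. For $r=2$, Xu, Fampa and Lee proved that the best block solution has minimum 1-norm when $A$ meets a side condition, and they asked what approximation ratio it achieves in general. We remove the side conditions and find the exact worst case in rank two. The ratio is $2$ for symmetric generalized inverses and $4/3$ for ah-symmetric ones, where the known guarantees were $4$ and $2$.

For every $r\ge2$, we lower the known guarantees $r^2$ and $r$ to $r+r(r-1)/\sqrt2$ and $8r/\pi^2$, and we prove lower bounds of order $r^{5/4}$ and $r^{3/4}$. If the block may use $s$ extra indices, with $\sqrt r\le s\le r/4$, the worst-case ratios have exact orders $r^2/s^{3/2}$ and $r/\sqrt s$.

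## 1 Introduction

A generalized inverse that is applied to many right-hand sides should have few nonzeros, small entries and low rank. Block constructions give the first and third of these properties automatically. Our subject is what they cost in the second, as measured by the 1-norm.

Throughout, $\|H\|_1:=\sum_{ij}|H_{ij}|$, while $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ is the Euclidean or spectral norm. The identity and all-ones matrices are $I$ and $J$, and $\preceq$ is the semidefinite order. Submatrices are written $A[S,T]$, with $A[T]:=A[T,T]$ and $A_T:=A[:,T]$. For $v\in\mathbb R^2$, $v^\perp$ is $v$ rotated by a right angle.

By [Pe], the Moore–Penrose pseudoinverse $A^+$ is the only solution $H$ of

$$\text{(P1) } AHA=A,\quad \text{(P2) } HAH=H,\quad \text{(P3) } (AH)^\top=AH,\quad \text{(P4) } (HA)^\top=HA.$$

A solution of P1 is a *generalized inverse*. It is *reflexive* if P2 holds, which is equivalent to $\operatorname{rank}H=\operatorname{rank}A$. It is *ah-symmetric* if P3 holds, and then $Hb$ minimizes $\|Ax-b\|_2$.

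Let $z_{\rm sym}(A)$ and $z_{\rm ah}(A)$ be the least 1-norms of a symmetric and of an ah-symmetric generalized inverse. We study two worst-case ratios.

- $\sigma(r,s)$ is the supremum, over symmetric $A$ of rank $r$, of $\min\|H\|_1/z_{\rm sym}(A)$. Here $H$ ranges over symmetric reflexive generalized inverses supported on a principal submatrix of order at most $r+s$.
- $\rho(r,s)$ is the supremum, over $A$ of rank $r$, of $\min\|H\|_1/z_{\rm ah}(A)$. Here $H$ ranges over ah-symmetric reflexive generalized inverses with at most $r+s$ nonzero rows.

For $s=0$, these $H$ are the block solutions of Theorems 1 and 5, and we write $\sigma(r)$ and $\rho(r)$. The denominators do not impose P2, so our upper bounds also hold against the best reflexive solution.

**Previous work:** Block solutions originate in [FL18]. The determinant local searches of [XFLP] give $\sigma(r)\le r^2$ and $\rho(r)\le r$, and these factors are essentially tight for those searches. Xu, Fampa and Lee [XFL] proved that $\sigma(1)=\rho(1)=1$. In rank two, they obtained ratio $1$ for nonnegative $A$ in the symmetric case, and under a condition on the columns in the ah-symmetric case. They showed that some condition is needed, and left the general ratios open. Recently, [FL26] obtained the factor $\sqrt{r(r+s)/(s+1)}$ with $s$ extra rows, against the best ah-symmetric reflexive solution. To our knowledge, $r^2$ and $r$ have remained the best bounds for $s=0$, even when $r=2$.

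**Our main contributions:** In §2, we prove that (i) $\sigma(2)=2$, and (ii) $cr^{5/4}\le\sigma(r)\le r+r(r-1)/\sqrt2$. In §3, we prove that (iii) $\rho(2)=4/3$, and (iv) $cr^{3/4}\le\rho(r)\le 8r/\pi^2$. Here $r\ge2$, and $c>0$ denotes an absolute constant. We also (v) determine $\sigma(r,s)$ and $\rho(r,s)$ up to constant factors for $\sqrt r\le s\le r/4$.

Our main tool is a reduction to choosing a basis among weighted vectors. Let $H^*$ attain $z_{\rm sym}(A)$ or $z_{\rm ah}(A)$, scale $A$ so that $\|H^*\|_1=1$, and put $w_j:=\|H^*[j,:]\|_1$. Factor $A=LU$, where $U=[u_1\cdots u_n]\in\mathbb R^{r\times n}$. Because $AH^*$ has rank $r$, the $u_j$ with $w_j>0$ span $\mathbb R^r$. After a change of basis in $\mathbb R^r$,

$$\sum_j w_j=1,\qquad \sum_j w_ju_ju_j^\top=I. \tag{1}$$

For general $r\ge 2$ we use *volume sampling* (see [AB]): draw $T=(j_1,\dots,j_r)$ with probability $w_{j_1}\cdots w_{j_r}\det(U_T)^2/r!$. These numbers sum to $1$ by Cauchy–Binet, and they are invariant under reordering $T$.

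Condition on $j_3,\dots,j_r$. Let the columns of $R\in\mathbb R^{r\times2}$ be an orthonormal basis of $\{u_{j_3},\dots,u_{j_r}\}^\perp$. Put $v_j:=R^\top u_j$ and $\Delta_{ab}:=|\det(v_a,v_b)|$. Then $\sum_jw_jv_jv_j^\top=I$, and

$$(j_1,j_2)=(a,b)\ \text{ has conditional probability }\ \tfrac12w_aw_b\Delta_{ab}^2. \tag{2}$$

In that event, the first two rows of $U_T^{-1}$ are

$$\pm(Rv_b^\perp)^\top/\Delta_{ab}\qquad\text{and}\qquad \pm(Rv_a^\perp)^\top/\Delta_{ab}. \tag{3}$$

## 2 Symmetric

We recall how *symmetric block solutions* are built.

**Theorem 1** ([XFLP]). *Let $A$ be symmetric of rank $r$, and let $A[T]$ be nonsingular with $|T|=r$. Padding $A[T]^{-1}$ with zeros gives a symmetric reflexive generalized inverse of $A$.*

Write $A=U^\top C^{-1}U$, with $C$ symmetric and nonsingular. Then P1 is equivalent to $UHU^\top=C$. The matrices $\operatorname{Diag}(w)\pm H^*$ are diagonally dominant with nonnegative diagonals, hence positive semidefinite. By (1),

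$$-I\preceq C\preceq I,\qquad\text{and}\qquad A[T]^{-1}=U_T^{-1}CU_T^{-\top} \tag{4}$$

whenever $U_T$ is nonsingular.

### 2.1 Rank 2

Consider the $3\times3$ matrix $A=3I-J$, of rank two. Since $A^2=3A$, the matrix $I/3$ is a symmetric generalized inverse, of 1-norm $1$. Every principal $2\times2$ submatrix has inverse $\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}$, of 1-norm $2$. No rank-two matrix is worse.

**Theorem 2.** *Every symmetric $A$ of rank two has a symmetric block solution $H$ with $\|H\|_1\le2z_{\rm sym}(A)$. Hence $\sigma(2)=2$.*

The reduction to three vectors below is the Carathéodory-type step used by Sun [Su] to reprove a theorem of [SP]. Sun's choice among the three would give the factor $3/\sqrt2$ here, so we need a different one.

*Proof.* Take a basic optimal solution of

$$\min\Big\{\sum_jx_j:\ \sum_jx_ju_ju_j^\top=I,\ x\ge0\Big\}.$$

Its value is at most $1$ by (1), and it uses two or three pairwise nonparallel vectors. Rescale it so that $\sum_jx_j=1$. Then $\Sigma:=\sum_jx_ju_ju_j^\top\succeq I$. We claim that for some pair $T$ in its support, $Y:=U_T^{-1}\Sigma U_T^{-\top}$ satisfies

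$$\|Y\|_1\le2,\qquad \operatorname{tr}Y\le7/5. \tag{5}$$

With two vectors, $Y$ is diagonal and both quantities equal $1$. Otherwise, call the vectors $u_1,u_2,u_3$. Changing their signs does not affect (5), so assume that $\sum_i\lambda_iu_i=0$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. If $T=\{i,j\}$ omits $k$, put $t:=\lambda_k$ and $v:=(\lambda_i,\lambda_j)^\top/t$. Then $Y=\operatorname{Diag}(x_i,x_j)+x_kvv^\top$, so

$$\|Y\|_1=1+x_k(\|v\|_1^2-1),\qquad \operatorname{tr}Y=1+x_k(\|v\|_2^2-1).$$

**Case 1.** $\max_i\lambda_i\ge5/12$. Omit a maximizing index. The entries of $v$ are at most $1$, so $\|v\|_2^2\le\|v\|_1=(1-t)/t\le7/5$. As $(7/5)^2<2$, (5) follows.

**Case 2.** $\max_i\lambda_i<5/12$. Because $\sum_k(4\lambda_k-1)=1=\sum_kx_k$, we can omit an index with $x_k\le4t-1$. Then

$$\|Y\|_1-1\le\frac{(4t-1)(1-2t)}{t^2}=1-\frac{(3t-1)^2}{t^2}\le1.$$

By convexity,

$$\lambda_i^2+\lambda_j^2-t^2\le\left(\tfrac5{12}\right)^2+\left(\tfrac7{12}-t\right)^2-t^2=\frac{37-84t}{72},$$

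and the right-hand side is positive. Therefore

$$\operatorname{tr}Y-1\le\frac{(4t-1)(37-84t)}{72t^2}=\frac{1024t^2-(116t-37)^2}{37\cdot72\,t^2}\le\frac{128}{333}<\frac25.$$

This proves (5).

Now let $X:=A[T]^{-1}$. By (4) and $\Sigma\succeq I$, we have $-Y\preceq X\preceq Y$. Choose a symmetric $\pm1$ matrix $S$ with $\|X\|_1=\operatorname{tr}(SX)$. If $S_{11}=S_{22}$, then $S=\pm\varepsilon\varepsilon^\top$ for a sign vector $\varepsilon$, and

$$\|X\|_1\le\varepsilon^\top Y\varepsilon\le\|Y\|_1\le2.$$

Otherwise $\operatorname{tr}S=0$ and $S^2=2I$, so $S=\sqrt2(aa^\top-bb^\top)$ with $a,b$ orthonormal. In that case

$$\|X\|_1\le\sqrt2\,(a^\top Ya+b^\top Yb)=\sqrt2\operatorname{tr}Y<2.\qquad\square$$

### 2.2 General rank

**Theorem 3.** *For $r\ge2$, the symmetric block solution over a volume-sampled $T$ has expected 1-norm at most $\big(r+r(r-1)/\sqrt2\big)z_{\rm sym}(A)$. Hence $\sigma(r)\le r+r(r-1)/\sqrt2$.*

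*Proof.* Let $X:=A[T]^{-1}$, condition on $j_3,\dots,j_r$, and put $C':=R^\top CR$. By (2)–(4), $\|C'\|_2\le1$ and

$$\mathbb E|X_{11}|\le\tfrac12\sum_{a,b}w_aw_b\|v_b\|_2^2=1.$$

By Cauchy–Schwarz and $\sum_aw_av_a^\perp(v_a^\perp)^\top=I$,

$$\mathbb E|X_{12}|\le\tfrac12\sum_{a,b}w_aw_b\,|(v_b^\perp)^\top C'v_a^\perp|\le\tfrac12\|C'\|_F\le\tfrac1{\sqrt2}.$$

Remove the conditioning and sum over the entries, using invariance under reordering. $\square$

We next bound what any choice of block can achieve.

**Theorem 4.** *For $0\le s\le r/4$,*

$$\frac{c\,r^2}{(s+\sqrt r)^{3/2}}\le\sigma(r,s)\le\frac{4r^2}{s^{3/2}},$$

*where the upper bound requires $s\ge1$. In particular, $\sigma(r)\ge cr^{5/4}$.*

The upper bound uses the lower-barrier step of Batson, Spielman and Srivastava.

**Lemma 1** ([BSS, Lemma 3.4 and the proof of Lemma 3.5]). *Assume (1). Suppose that $M\succ\ell I$ and $\operatorname{tr}(M-\ell I)^{-1}\le\phi$. Then, for some $j$, both conditions still hold when $(M,\ell)$ is replaced by $\big(M+u_ju_j^\top,\ \ell+\frac1{1+\phi}\big)$.*

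The lower bound adapts Gluskin's volume method [Gl]. We also borrow from [Sz] and [Fr] the idea of working in about $d$ dimensions, where failure has probability $e^{-cd^2}$. A *Gaussian* matrix has independent $N(0,1)$ entries.

**Lemma 2.** *Let $d/2\le p,q\le d$. Let $L_1\in\mathbb R^{p\times d}$ and $L_2\in\mathbb R^{q\times d}$ satisfy $\det(L_1L_1^\top)\le\alpha^{2p}$ and $\det(L_2L_2^\top)\le\beta^{2q}$. For a Gaussian $p\times q$ matrix $\Omega$ and a fixed $\Omega_0$,*

$$\Pr\big[\Omega=\Omega_0+L_1XL_2^\top\text{ for some }X\text{ with }\|X\|_1\le\tau\big]\le(140\,\tau\alpha\beta/d^2)^{pq}.$$

*Proof.* Put $\nu:=pq\ge d^2/4$ and $\mathcal L:=L_2\otimes L_1$. We may assume that $\mathcal L$ has rank $\nu$, since otherwise the probability is zero. By Cauchy–Binet, its $\nu\times\nu$ minors have absolute value at most $\det(\mathcal L\mathcal L^\top)^{1/2}\le(\alpha\beta)^\nu$.

Every vector has a minimum 1-norm preimage with at most $\nu$ nonzeros. So the image of $\{\|X\|_1\le\tau\}$ is covered by $\binom{d^2}{\nu}\le16^\nu$ cross-polytopes, each of volume at most $(2\tau\alpha\beta)^\nu/\nu!$. The Gaussian density is at most $(2\pi)^{-\nu/2}$. Since $\nu!\ge(\nu/e)^\nu$ and $32e/\sqrt{2\pi}<35$, the probability is at most $(35\tau\alpha\beta/\nu)^\nu$. $\square$

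*Proof of Theorem 4.* Put $k:=r+s$.

**Upper bound.** Apply Lemma 1 $k$ times with $\phi=2r/s$, starting from $M=0$ and $\ell=-s/2$. This produces $B=UE$, where the $k$ columns of $E$ are standard unit vectors, such that $M=BB^\top$ satisfies

$$M\succeq\frac{s^2}{4r+2s}\,I,\qquad \operatorname{tr}M^{-1}\le\frac{2r}s. \tag{6}$$

Let $X:=B^\top M^{-1}CM^{-1}B$ and $H:=EXE^\top$. Then $H$ is symmetric, $UHU^\top=C$, $\operatorname{rank}H=r$, and $H$ uses at most $k$ indices. By (4) and (6),

$$\|X\|_F^2=\operatorname{tr}(M^{-1}CM^{-1}C)\le\|M^{-1}\|_F^2\le\|M^{-1}\|_2\operatorname{tr}M^{-1}\le9r^2/s^3.$$

Hence $\|H\|_1\le\|X\|_1\le k\|X\|_F\le4r^2/s^{3/2}$.

**Lower bound.** As $\sigma(r,s)\ge1$, we may assume $r\ge100$. Put $d:=\max\{2s,\lceil\sqrt r\rceil\}$ and $p:=d-s$. Then $d/2\le p\le d\le r/2$ and $p^2\ge r/4$. The Chernoff bound $(te^{1-t})^{\nu/2}$ for the tail of $\chi^2_\nu$ beyond $t\nu$ gives an absolute constant $\gamma$ with

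$$\Pr\big[\chi^2_\nu\notin[\nu/\gamma,\gamma\nu]\big]\le100^{-r}\qquad(\nu\ge r/4). \tag{7}$$

Let $G$ be a Gaussian $r\times3r$ matrix, and let $A:=G^\top(GG^\top)^{-1}G$. Since $A^2=A$, the identity is a generalized inverse, and $z_{\rm sym}(A)\le3r$. Fix a set $T$ of size $k$, with complement $\bar T$. Every generalized inverse satisfies $GHG^\top=GG^\top$. If it is supported on $T\times T$, this reads

$$G_T(H[T]-I)G_T^\top=G_{\bar T}G_{\bar T}^\top. \tag{8}$$

Fix a partition $T=T_0\cup T_1\cup T_2$ with $|T_1|=|T_2|=d$. We show that $H[T_1,T_2]$ must have large 1-norm.

Using only $G_{T_0\cup T_1}$, choose an orthonormal basis $[Q_1\ Q_2]$ of the orthogonal complement of the columns of $G_{T_0}$. Do this so that $Q_1$ has $d$ columns, $Q_2$ has $p$ columns, and $Q_2^\top G_{T_1}=0$. Set

$$S:=Q_1^\top G_{T_1},\quad \Xi:=Q_1^\top G_{T_2},\quad Y:=Q_2^\top G_{T_2},\quad \Gamma_i:=Q_i^\top G_{\bar T},\quad W:=\Gamma_2\Gamma_2^\top.$$

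Given $G_{T_0\cup T_1}$, the matrices $\Xi,Y,\Gamma_1,\Gamma_2$ are independent and Gaussian. With $F:=(H[T_2]-I)Y^\top$, equation (8) gives

$$YF=W,\qquad S\,H[T_1,T_2]\,Y^\top+\Xi F=\Gamma_1\Gamma_2^\top. \tag{9}$$

We now eliminate $F$. Let $D:=(YY^\top)^{1/2}$ and $V:=Y^\top D^{-1}$, and complete $V$ to an orthogonal matrix $[V\ N]$ depending only on $Y$. The first equation in (9) gives $F=VD^{-1}W+NN^\top F$.

Since $N$ has $s$ columns, we can choose $O\in\mathbb R^{d\times p}$, depending only on $\Xi N$, with orthonormal columns and $O^\top\Xi N=0$. Multiply the second equation in (9) by $O^\top$ on the left and by $W^{-1}D$ on the right. This gives

$$\Omega:=O^\top\Xi V=O^\top\Gamma_1\Gamma_2^\top W^{-1}D+L_1H[T_1,T_2]L_2^\top,$$

where $L_1:=-O^\top S$ and $L_2:=DW^{-1}Y$. Condition on $G_{T_0\cup T_1}$, $Y$, $\Gamma_1$, $\Gamma_2$ and $\Xi N$. Then $\Omega$ is Gaussian, and everything on the right except $H$ is fixed.

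Unconditionally, $\|S\|_F^2\sim\chi^2_{d(d+p)}$, because it is the squared norm of the projection of $G_{T_1}$ onto an independent $(d+p)$-dimensional space. Also $\|Y\|_F^2\sim\chi^2_{pd}$. By Gram–Schmidt on the rows of $\Gamma_2$, $\det W$ is a product of $p$ chi-square variables, each with at least $3r-k-p\ge r$ degrees of freedom. By (7), outside an event of probability at most $(p+2)100^{-r}$,

$$\|S\|_F^2\le2\gamma d^2,\qquad \|Y\|_F^2\le\gamma pd,\qquad \det W\ge(r/\gamma)^p.$$

The AM–GM inequality then gives

$$\det(L_1L_1^\top)\le(4\gamma d)^p,\qquad \det(L_2L_2^\top)=\Big(\frac{\det YY^\top}{\det W}\Big)^2\le\Big(\frac{\gamma^2d}{r}\Big)^{2p}.$$

Apply Lemma 2 with $q=p$ and $\tau=c_0r\sqrt d$. Its bound is $(280\gamma^{5/2}c_0)^{p^2}$, which is at most $100^{-r}$ for a small absolute constant $c_0$.

There are at most $4^{3r}$ choices of $(T_0,T_1,T_2)$, and $64^r(p+3)100^{-r}<1$. So for some $G$, we have $\|H[T_1,T_2]\|_1>c_0r\sqrt d$ for all these choices and all generalized inverses $H$ supported on $T\times T$.

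For a uniformly random partition of $T$, each off-diagonal position lies in $T_1\times T_2$ with probability $d^2/(k(k-1))$. Averaging gives $\|H\|_1\ge c_0rk(k-1)/d^{3/2}$. Divide by $3r$ and use $d\le2(s+\sqrt r)$. $\square$

**Remark 1.** For this matrix, $A^+=A$ and $\|A\|_1\le3r\|A\|_F=3r^{3/2}$. So every symmetric block solution has a 1-norm exceeding even that of the dense pseudoinverse, by a factor of order at least $r^{3/4}$.

## 3 ah-symmetric

Here the relevant construction gives *column block solutions*.

**Theorem 5** ([XFLP]). *Let $A$ have rank $r$, and let $T$ index $r$ independent columns. Placing $A_T^+$ in the rows $T$, with zeros elsewhere, gives an ah-symmetric reflexive generalized inverse of $A$.*

The matrix $AH^*$ is the orthogonal projector onto the range of $A$, and $A=A_TU_T^{-1}U$. Hence $A_T^+=A_T^+AH^*=U_T^{-1}UH^*$, and

$$\|A_T^+\|_1\le\kappa(T):=\sum_jw_j\|U_T^{-1}u_j\|_1. \tag{10}$$

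### 3.1 Rank 2

Return to $A=3I-J$. The generalized inverse $I/3$ is ah-symmetric and has 1-norm $1$. For $T=\{1,2\}$,

$$A_T^+=\frac13\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},$$

so by symmetry every column block solution has 1-norm $4/3$. This matrix is again the worst case.

**Theorem 6.** *Every $A$ of rank two has a column block solution $H$ with $\|H\|_1\le\frac43z_{\rm ah}(A)$. Hence $\rho(2)=4/3$.*

The proof combines linear-optimization duality with two known facts about origin-symmetric convex polygons $K$ and $Z$. Write $|K|$ for area and $h_K(v):=\max_{z\in K}v^\top z$.

- **Gołąb's theorem** [Go]. The perimeter of $K$, measured in the norm with unit ball $K$, is at least $6$.
- **The planar log-Minkowski inequality** [BLYZ]. Let the edges $F$ of $Z$ have outer normals $n_F$, and let them span triangles of area $a_F$ with the origin. Then
$$\sum_F\frac{a_F}{|Z|}\log\frac{h_K(n_F)}{h_Z(n_F)}\ge\frac12\log\frac{|K|}{|Z|}.$$

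*Proof.* Put $f_i:=w_iu_i$. Discard the indices with $f_i=0$, which contribute nothing to $\kappa$. Define

$$d_{ij}:=|\det(f_i,f_j)|,\qquad g_i:=\sum_jd_{ij}>0,\qquad g:=\sum_ig_i,\qquad \delta_{ij}:=\frac{d_{ij}}{g_ig_j}.$$

Let $\mathcal E$ be the set of unordered pairs with $d_{ij}>0$. For such a pair, Cramer's rule gives $\kappa(\{i,j\})=(w_ig_j+w_jg_i)/d_{ij}$. Equivalently,

$$\delta_{ij}\,\kappa(\{i,j\})=\frac{w_i}{g_i}+\frac{w_j}{g_j}. \tag{11}$$

We will average (11) over a distribution on pairs, obtained from the dual pair of linear programs

$$\max\Big\{\sum_{\mathcal E}x_{ij}\log\delta_{ij}:\ \sum_{j:\{i,j\}\in\mathcal E}x_{ij}=\frac{2g_i}g\ \text{ for all } i,\ \ x\ge0\Big\}, \tag{P}$$

$$\min\Big\{\sum_i\frac{2g_i}g\,y_i:\ y_i+y_j\ge\log\delta_{ij}\ \text{ for all }\{i,j\}\in\mathcal E\Big\}. \tag{D}$$

Problem (D) is feasible, because the $y_i$ can be taken large. We claim that every feasible $y$ has value at least $\log\frac3{2g}$.

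Put $b_i:=e^{-y_i}f_i/g_i$ and

$$K:=\{z\in\mathbb R^2:\ |\det(b_i,z)|\le1\text{ for all }i\}.$$

The $b_i$ span the plane, so $K$ is a symmetric polygon. Feasibility of $y$ says that $|\det(b_i,b_j)|\le1$ for all $i,j$, so every $b_i$ lies in $K$.

Each edge of $K$ has the form $[z,z+tb_i]$ with $t>0$ and $|\det(b_i,z)|=1$. It spans a triangle of area $t/2$ with the origin. Its length in the norm with unit ball $K$ is at most $t$, because $b_i\in K$. Summing over the edges, Gołąb's theorem gives $|K|\ge3$.

Next let $Z:=\sum_i[-f_i,f_i]$, a Minkowski sum. Its boundary consists of two translates of each segment $[-f_i,f_i]$, with parallel segments joining into a single edge. We have $h_Z(\pm f_i^\perp)=g_i$. So each of the two translates spans a triangle of area $g_i$ with the origin, and $|Z|=2g$.

By the definition of $K$, $h_K(\pm f_i^\perp)\le g_ie^{y_i}$. The log-Minkowski inequality now yields

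$$\sum_i\frac{g_i}g\,y_i\ge\frac12\log\frac{|K|}{|Z|}\ge\frac12\log\frac3{2g},$$

which proves the claim.

By strong duality, (P) has a feasible solution $x$ of value at least $\log\frac3{2g}$. Summing its constraints gives $\sum_{\mathcal E}x_{ij}=1$. By concavity of the logarithm,

$$\sum_{\mathcal E}x_{ij}\delta_{ij}\ge\frac3{2g}.$$

On the other hand, (11) gives

$$\sum_{\mathcal E}x_{ij}\delta_{ij}\,\kappa(\{i,j\})=\sum_i\frac{2g_i}g\cdot\frac{w_i}{g_i}\le\frac2g.$$

So some pair has $\kappa\le4/3$, and (10) completes the proof. $\square$

**Remark 2.** The bound $\min_T\kappa(T)\le4/3$ holds for arbitrary probability weights on a spanning set of planar vectors: the proof did not use the second identity in (1), and degenerate weights follow by continuity.

Apply it to the vertices of a polygonal unit ball. The minimax theorem gives a distribution on bases with $\mathbb E\|U_T^{-1}z\|_1\le\frac43\|z\|$ for all $z$. So the identity of this normed plane factors through an $\ell_1$-space with constant $4/3$. By duality and approximation, every real normed plane has projection constant at most $4/3$. This is Grünbaum's conjecture, proved by Chalmers and Lewicki [CL] (see [DL] for a short proof). Our inequality strengthens it, in that the factorization is an average over bases of vertices.

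### 3.2 General rank

**Theorem 7.** *For $r\ge2$, the column block solution over a volume-sampled $T$ has expected 1-norm at most $\frac{8r}{\pi^2}z_{\rm ah}(A)$. Hence $\rho(r)\le8r/\pi^2$.*

*Proof.* By (10) and invariance under reordering, it suffices to bound the expected contribution of the first row of $U_T^{-1}$ to $\kappa(T)$ by $8/\pi^2$. Condition on $j_3,\dots,j_r$, and let $N_{ab}:=\sqrt{w_aw_b}\,\Delta_{ab}$. By (2) and (3), this expected contribution is

$$\tfrac12\sum_bw_b\Big(\sum_aw_a\Delta_{ab}\Big)^2=\tfrac12\|N\sqrt w\|_2^2\le\tfrac12\|N\|_2^2.$$

Write $\sqrt{w_a}\,v_a=\ell_a(\cos\theta_a,\sin\theta_a)^\top$ with $\ell_a\ge0$. Then $\|\ell\|_2^2=2$ and $N_{ab}=\ell_a\ell_b|\sin(\theta_a-\theta_b)|$. We have the Fourier series

$$|\sin\theta|=\frac2\pi-\frac4\pi\sum_{m\ge1}\frac{\cos2m\theta}{4m^2-1}.$$

Each matrix $\big(\cos2m(\theta_a-\theta_b)\big)_{ab}$ is a Gram matrix, so $N\preceq\frac2\pi\ell\ell^\top$. Because $N$ is symmetric and entrywise nonnegative, its spectral norm equals its largest eigenvalue. Thus $\|N\|_2\le4/\pi$. $\square$

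**Remark 3.** The bound in (10) uses only the triangle inequality. So the upper bounds in Theorems 6 and 7 hold for any objective that sums a fixed norm over the rows of $H$, including the 2,1-norm.

Finally, we show that the guarantee of [FL26] has the best possible order for the 1-norm when $\sqrt r\le s\le r/4$, however the rows are chosen. For $s=0$, the mechanism is close to the inverse-trace estimate of [Fr].

**Theorem 8.** *For $0\le s\le r/4$,*

$$\frac{c\,r}{(s+\sqrt r)^{1/2}}\le\rho(r,s)\le\frac{2r}{\sqrt s},$$

*where the upper bound requires $s\ge1$. The lower bound holds already for matrices of full row rank, whose generalized inverses are all reflexive and ah-symmetric.*

*Proof.* We keep the notation of the proof of Theorem 4.

For the upper bound, take $H:=EB^\top M^{-1}UH^*$. Then $AH=AH^*$, $\operatorname{rank}H=r$, and $H$ has at most $k$ nonzero rows. By (1), (6) and Cauchy–Schwarz,

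$$\|H\|_1\le\sum_jw_j\|B^\top M^{-1}u_j\|_1\le\sqrt{k\operatorname{tr}M^{-1}}\le2r/\sqrt s.$$

For the lower bound, again assume $r\ge100$. Partition $\{1,\dots,3r\}$ into $r$ triples, and let the columns of $P\in\{0,1\}^{3r\times r}$ be their indicator vectors. Put $A:=(GP)^{-1}G$. Its generalized inverses are the solutions of $GH=GP$, so $z_{\rm ah}(A)\le\|P\|_1=3r$.

Fix $T$ of size $k$. At least $r-k/3\ge r/2\ge d$ triples are not contained in $T$. Fix a set $\Theta$ of $d$ such triples, and a set $T_2\subseteq T$ of size $d$. As before, let $Q_2$ be an orthonormal basis of the orthogonal complement of the columns of $G_{T\setminus T_2}$, and put $Y:=Q_2^\top G_{T_2}$ and $\Gamma_2:=Q_2^\top G_{\bar T}$. If the nonzero rows of $H$ lie in $T$, then

$$Y\,H[T_2,\Theta]=Y\,P[T_2,\Theta]+\Gamma_2\,P[\bar T,\Theta].$$

The columns of $P[\bar T,\Theta]$ have disjoint nonempty supports. So the last term equals $\Omega\Lambda$, where $\Omega$ is Gaussian and independent of $Y$, and $\Lambda\succeq I$ is a fixed diagonal matrix.

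By (7) and AM–GM, $\det(YY^\top)\le(\gamma d)^p$ except with probability at most $100^{-r}$. Condition on such a $Y$, and apply Lemma 2 with $L_1=Y$, $L_2=\Lambda^{-1}$, $\alpha=\sqrt{\gamma d}$ and $\beta=1$. For a small absolute constant $c_1$, all such $H$ satisfy $\|H[T_2,\Theta]\|_1>c_1d^{3/2}$, with total failure probability at most $2\cdot100^{-r}$.

There are at most $3^{3r}2^r=54^r$ choices of $(T,T_2,\Theta)$, so some $G$ works for all of them. Averaging over $T_2$ and $\Theta$ gives

$$\|H\|_1\ge c_1d^{3/2}\cdot\frac kd\cdot\frac r{2d}\ge\frac{c_1r^2}{2\sqrt d}.$$

Divide by $3r$ and use $d\le2(s+\sqrt r)$. $\square$

## 4 Conclusion and open questions

In rank two, the question of [XFL] has an exact answer. The worst-case ratios are $2$ and $4/3$, and the single matrix $3I-J$ attains both. In every rank $r\ge2$, one linear program and one volume sample improve, in expectation, on the guarantees of determinant local search. With between $\sqrt r$ and $r/4$ extra indices, both ratios are determined up to constant factors.

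For $s=0$ and large $r$, our upper bounds improve the known ones only by constant factors. The exponent of $\sigma(r)$ lies in $[5/4,2]$ and that of $\rho(r)$ in $[3/4,1]$, and we do not know whether the lower ends are the truth. The exact ratios in rank three are also open, as are the exact rank-two ratios against the best *reflexive* solution.
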